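# Asynchronous Gossip Algorithm near a Common Minimizer: Worst-Case Constant Stepsize Error

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the gossip subgradient algorithm with uncoordinated constant stepsizes when the agents' convex Lipschitz functions have a common minimizer, or miss having one by a given gap in value. For every connected network and all stepsizes, we determine the worst limiting time-averaged error of an agent up to absolute constants. The worst case is over compact convex constraint sets of unrestricted diameter in any dimension $n\ge2$, with a noise level at most the subgradient bound. A common minimizer removes neither the effect of the network nor the cost of unequal stepsizes, even with exact subgradients.

## 1 Introduction

Sundhar Ram, Nedić and Veeravalli [1] bounded the limiting error of the gossip optimization algorithm of [2], which builds on [3], when each agent chooses its own constant stepsize. Their bound for convex functions has two parts. One measures the mismatch of the stepsizes and does not vanish with them. The other grows with the inverse spectral gap of the network.

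Both parts are naturally explained by conflict among the agents: unequal stepsizes reweight the functions, and agents with different minimizers pull apart. One might therefore expect both to disappear when the functions have a *common minimizer*, as in feasibility problems and interpolating models. For differentiable functions and exact gradients, related algorithms do have zero limiting error in this case [4, 5, 6]. For nonsmooth functions, the later upper bounds of [7, 8] still involve the inverse spectral gap, and the lower bounds of [7, 9] use functions with different minimizers. To our knowledge, the order of the error under a common minimizer has not been determined.

We determine this order for every connected network and all stepsizes (Propositions 1 and 2). We also cover any gap $\Delta$ between the optimal value and the sum of the local minima. The bounds match in dimension $n\ge2$, over constraint sets of unrestricted diameter, when the noise level is at most the subgradient bound. In this setting, for functions with a common minimizer and unit subgradient bound, we obtain the following.

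- On a fixed network, the worst-case error has order $(\max_i\alpha_i)^2/\min_i\alpha_i$ in the stepsizes $\alpha_i$.
- On a $d$-dimensional torus with $m$ agents, uniform neighbor selection and a common stepsize $\alpha$, the worst-case error in the mean objective has order $\alpha m$ for $d=1$, $\alpha\sqrt{m\log m}$ for $d=2$, and $\alpha m^{2/(d+2)}$ for $d\ge3$. A bound proportional to the inverse spectral gap of the random walk has order $\alpha m^{2/d}$.

In dimension $n=1$, with a common minimizer and exact subgradients, neither effect occurs (Proposition 3).

The lower bound uses piecewise linear functions in the plane. Each agent oscillates across a kink, and the oscillation produces a slow drift along the kink. Josz and Lai [10] used a drift of this kind to prove that certain local minima are unstable for the centralized subgradient method. We show that gossip averaging cannot suppress the drift, and that the drift of the whole network can be spent on displacing a few agents.

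## 2 Problem, algorithm and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\chi$ for an indicator. Vector inequalities are entrywise. A median $\operatorname{med}h$ of $h\in\mathbb R^m$ is a number such that at least $m/2$ entries are no larger than it and at least $m/2$ are no smaller.

The agents $1,\dots,m$, with $m\ge2$, are the vertices of an undirected graph. Agent $i$ holds a function $f_i$, and the problem is
$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to } x\in X\subseteq\mathbb R^n .$$
Its optimal value is $f^*$.

Let $P$ be a stochastic matrix with $P_{ij}>0$ exactly when $i$ and $j$ are neighbors. At time $k$ a pair $(I_k,J_k)$ is drawn independently of the history $\mathcal F_{k-1}$, and it equals $(i,j)$ with probability $P_{ij}/m$. These two agents are *active*, and they compute
$$v_k=\tfrac12(x_{I_k,k-1}+x_{J_k,k-1}),\qquad x_{i,k}=\Pi_X\big[v_k-\alpha_i(\nabla f_i(v_k)+\epsilon_{i,k})\big].\tag{1}$$
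The others keep their iterates. Here $\Pi_X$ is the projection on $X$, $\nabla f_i$ is a subgradient, $\epsilon_{i,k}$ is noise, $\alpha_i>0$, and $x_{i,0}\in X$.

Our first three assumptions are those of [1].

**Assumption 1** *The graph is connected.*

**Assumption 2** *The set $X$ is convex and compact. Each $f_i$ is convex on a neighborhood of $X$, and its subgradients on $X$ have norm at most $C$.*

**Assumption 3** *Given $\mathcal F_{k-1},I_k,J_k$, the noise $\epsilon_{i,k}$ of an active agent has mean zero and second moment at most $\nu^2$.*

The conditional second moment of $\nabla f_i(v_k)+\epsilon_{i,k}$ is then at most $G^2=C^2+\nu^2$. We measure the conflict among the agents as in [11].

**Assumption 4** *We have $f^*-\sum_{i}\min_X f_i\le\Delta$.*

This always holds with $\Delta=mC\operatorname{diam}X$. It holds with $\Delta=0$ exactly when the $f_i$ have a common minimizer in $X$.

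We study the quantity bounded in Proposition 2 of [1],
$$\mathrm{Err}=\max_i\ \limsup_{k\to\infty}\frac1k\sum_{t=1}^k\mathsf E[f(x_{i,t-1})]-f^* .$$

The link $\{i,j\}$ is active with probability $q_{ij}=(P_{ij}+P_{ji})/m$, and agent $i$ with probability $\gamma_i=\sum_jq_{ij}$. Set $\bar\alpha=\max_i\alpha_i$ and
$$\omega_i=\gamma_i\alpha_i,\qquad \bar\omega=\max_i\omega_i,\qquad \underline\omega=\min_i\omega_i,\qquad \rho=\bar\omega/\underline\omega,\qquad S=\sum_i\gamma_i\alpha_i^2 .$$
Define the Laplacian by $(Lh)_i=\sum_jq_{ij}(h_i-h_j)$, so that $h^TLh=\sum_{\{i,j\}}q_{ij}(h_i-h_j)^2$. Let $\mu$ be its smallest positive eigenvalue. In this notation, the bound of [1] is
$$\mathrm{Err}\le m(\rho-1)C\operatorname{diam}X+\bar\alpha\Big((\rho+m)\frac{2\sqrt{2m}}{\mu}+\frac{m\rho}2\Big)(C+\nu)^2.\tag{2}$$

## 3 Preliminaries

We introduce the network quantity that replaces the spectral gap, estimate the disagreement, and analyze a family of planar problems.

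For $B>0$, call $z\in\mathbb R^m$ *$B$-admissible* if at least $m/2$ of its entries are zero and
$$z\ge0,\qquad Lz\le\omega,\qquad z^TLz\le B .$$
These vectors form a compact set. Let $K(B)$ be the largest entry of any of them. The function $K$ is positive and nondecreasing.

One can read $z$ as a profile of displacements. The condition $Lz\le\omega$ says that each agent can hold its position against its neighbors, and $B$ limits the energy that averaging dissipates. Our bounds are expressed through
$$\Phi(C)=(\rho-1)\Delta+\frac{C^2S}{\underline\omega}+mC^2K\Big(S+\frac{\bar\omega\Delta}{C^2}\Big).\tag{3}$$

Dividing the functions, the noise and $\Delta$ by a constant, and multiplying the stepsizes by it, leaves the iterates unchanged. It divides both $\mathrm{Err}$ and $\Phi$ by that constant. We may therefore take $G=1$ for the upper bound and $C=1$ for the lower bound.

For bounded random variables $Z_k$, let $\langle Z\rangle$ be the limit of $\frac1k\sum_{t\le k}\mathsf E[Z_t]$ along a subsequence of times. Each proof involves finitely many such sequences, so any subsequence can be refined until all the limits exist. Note that $\langle Z_k-Z_{k-1}\rangle=0$.

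**Lemma 1.** *Let Assumption 1 hold and let $h^TLh\le B$. If $Lh\le\omega$, then $\max_ih_i\le\operatorname{med}h+K(B)$. If $|Lh|\le\omega$, then $\max_ih_i-\min_ih_i\le2K(B)$. Moreover,*
$$\min\Big\{\frac{\underline\omega}{\mu},\sqrt{\frac{B}{m\mu}}\Big\}\le2K(B),\qquad \sqrt{\frac{B}{m\mu}}\le2K(B)+\frac{B}{m\underline\omega}.\tag{4}$$

*Proof.* Let $z=(h-\operatorname{med}h)_+$. Where $z_i>0$ we have $(Lz)_i\le(Lh)_i$, and elsewhere $(Lz)_i\le0$. Truncation does not increase differences, so $z$ is $B$-admissible. This proves the first claim. Applying it to $h$ and $-h$ gives the second.

Let $L\phi=\mu\phi$ with $\max_i|\phi_i|=1$. The entries of $\phi$ sum to zero, so their range has length at least 1. The second claim applies to $\tau\phi$, where $\tau$ is the minimum in (4), and gives the first inequality. For the second inequality, it remains to treat the case $\beta:=\sqrt{B/(m\mu)}>\underline\omega/\mu$. In that case $\beta<\beta^2\mu/\underline\omega=B/(m\underline\omega)$. $\square$

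The next lemma starts from the distance recursion of [1], but retains the decrease caused by averaging. Let $\bar x_k=\frac1m\sum_ix_{i,k}$, and set
$$D=\sum_{\{i,j\}}q_{ij}\langle\|x_i-x_j\|^2\rangle,\qquad \delta=\frac1m\sum_i\langle\|x_i-\bar x\|\rangle .$$

**Lemma 2.** *Let Assumptions 1–4 hold with $G=1$, and let $B=S+\bar\omega\Delta$. Then*
$$D\le12B,\qquad \sum_i\langle f_i(x_i)\rangle-f^*\le\tfrac32\Phi(1),\qquad m\delta\le42\,\Phi(1).$$

*Proof.* Let $x\in X$ be $\mathcal F_{k-1}$-measurable, and let $d_k=\|x_{I_k,k-1}-x_{J_k,k-1}\|$. Averaging decreases $\sum_i\|x_i-x\|^2$ by exactly $d_k^2/2$. In conditional expectation, the projected step of an active agent $i$ adds at most
$$\alpha_i^2-2\alpha_i\big(f_i(v_k)-f_i(x)\big)\le3\alpha_i^2+\tfrac18d_k^2-2\alpha_i\big(f_i(x_{i,k-1})-f_i(x)\big).$$
Here we used $f_i(v_k)\ge f_i(x_{i,k-1})-d_k/2$ and $\alpha_id_k\le d_k^2/8+2\alpha_i^2$. Hence
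$$\sum_i\mathsf E\|x_{i,k}-x\|^2\le\sum_i\mathsf E\|x_{i,k-1}-x\|^2-\tfrac14\mathsf E[d_k^2]+3S-2\sum_i\omega_i\mathsf E[f_i(x_{i,k-1})-f_i(x)].\tag{5}$$

First let $x$ be optimal, and put $\Delta_0=f^*-\sum_i\min_Xf_i\le\Delta$. Averaging (5) over time gives
$$\tfrac14D+2\sum_i\omega_i\big\langle f_i(x_i)-\min\nolimits_Xf_i\big\rangle\le3S+2\bar\omega\Delta_0 .$$
All terms on the left are nonnegative. Thus $D\le12B$ and
$$\sum_i\langle f_i(x_i)\rangle-f^*\le\frac{3S}{2\underline\omega}+(\rho-1)\Delta_0\le\tfrac32\Phi(1).$$

The definition of $\mu$ and the Cauchy–Schwarz inequality give $\delta\le\sqrt{D/(m\mu)}\le4\sqrt{B/(m\mu)}$. If $\rho\ge2$, then (4) yields
$$m\delta\le8mK(B)+4S/\underline\omega+4\rho\Delta\le8\Phi(1).$$

If $\rho<2$, take $x=\bar x_{k-1}$ in (5). Replacing it by $\bar x_k$ on the left only decreases that side. Therefore
$$\tfrac14D\le3S+2\bar\omega m\delta\le3S+2\bar\omega\sqrt{mD/\mu}\le3S+\tfrac18D+8m\bar\omega^2/\mu .$$
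It follows that $\delta\le5\sqrt{S/(m\mu)}+16\underline\omega/\mu$. Combining the two bounds on $\delta$ and using (4), we get
$$\delta\le5\sqrt{\frac S{m\mu}}+16\min\Big\{\frac{\underline\omega}\mu,\sqrt{\frac B{m\mu}}\Big\}\le42K(B)+\frac{5S}{m\underline\omega}.\qquad\square$$

We now describe the planar problems. Fix a vector $u\ge0$ with largest entry $H$, and numbers $\theta_0,\theta_1\ge0$. Choose agents $i_0,i_1$ with $\omega_{i_0}=\underline\omega$ and $\omega_{i_1}=\bar\omega$. Let $R$ be large and let $M\ge m+1$. Write a point of the plane as $x=(Rs,y)$, and let
$$X=\{(Rs,y):\ 0\le s\le M,\ |y|\le(H+\bar\alpha)M\}.$$
Let $a_i$ be the integer power of 16 with $\alpha_i/256<a_i\le\alpha_i/16$. With $w=y-u_is$, define
$$\begin{aligned}f_i(x)={}&\frac{a_i}{\alpha_i}\Big[w_++\Big(w-\frac{a_is}{32}\Big)_++4(-w)_++4\Big(-w-\frac{a_is}{32}\Big)_+\Big]\\&+\chi_{\{i=i_0\}}\,\theta_0s+\chi_{\{i=i_1\}}\,\theta_1(1-s)_+ .\end{aligned}\tag{6}$$

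These functions are convex, and their subgradients have norm at most 1 for large $R$. They are nonnegative on $X$, and $f(0)=\theta_1$. Hence $f^*\le\theta_1$, and Assumption 4 holds whenever $\theta_1\le\Delta$.

We run (1) from the origin without noise. At a kink, we assign the derivative 1 to the first positive part in (6) and the derivative 0 to the others. Before projection, a step of agent $i$ sends $(s,y)$ to $(s+R^{-2}p,\ y+b)$, where
$$b\in\{-a_i,-2a_i\}\ \text{ if }w\ge0,\qquad b\in\{4a_i,8a_i\}\ \text{ if }w<0,\tag{7}$$
$$p=e-u_ib-\chi_{\{i=i_0\}}\alpha_i\theta_0+\chi_{\{i=i_1,\ s<1\}}\alpha_i\theta_1.\tag{8}$$
Here $e=0$ if $|w|\le a_is/32$, and $e\in\{a_i^2/32,\ a_i^2/8\}$ otherwise.

The term $e$ is the drift produced by oscillation. The next lemma gives a condition under which $s$ is driven up to 1.

**Lemma 3.** *Let Assumption 1 hold, and suppose that*
$$\xi:=2^{-36}S-2^{22}u^TLu+\bar\omega\theta_1-\underline\omega\theta_0>0 .$$
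*For large $R$, the projection never changes the coordinate $y$, all iterates satisfy $y\ge-\bar\alpha$, and*
$$\langle(1-s_i)_+\rangle=O(R^{-1})\qquad\text{for all }i.$$
*The threshold for $R$ and the implied constant do not depend on $M$.*

*Proof.* Implied constants may depend on the network, the stepsizes, $u$, $\theta_0$ and $\theta_1$. They do not depend on $R$, $M$ or $k$.

*Step 1: a priori bounds.* The convex region $-\bar\alpha\le y\le Hs+\bar\alpha$ is preserved by averaging. It is also preserved by a step followed by clipping $s$ to $[0,M]$. Indeed, $|b|\le\bar\alpha/2$, and $s$ moves by $O(R^{-2})$. If $y<0$ then $b>0$, and if $y\ge Hs$ then $b\le-a_i$. This proves the claims about $y$.

Let $\bar s_k=\frac1m\sum_ls_{l,k}$ and $\Sigma_k=\sum_l(s_{l,k}-\bar s_k)^2$. Averaging removes at least $\mu\Sigma_{k-1}/2$ from $\Sigma_{k-1}$ in conditional expectation. As in Lemma 2 of [1], the triangle inequality gives
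$$\sqrt{\mathsf E\Sigma_k}\le\sqrt{1-\mu/2}\,\sqrt{\mathsf E\Sigma_{k-1}}+O(R^{-2}),\qquad\text{so}\qquad \mathsf E\Sigma_k=O(R^{-4}).\tag{9}$$

Let $w_l$ and $b_l$ be the values of $w$ and $b$ used in the most recent step of agent $l$. Both are zero before its first step. At all times,
$$y_l=w_l+b_l+u_ls_l+O(R^{-2}).\tag{10}$$

*Step 2: averaging does not suppress the oscillation.* Let $\mathscr A_k$ be the event that every agent has been active before time $k$, that $\bar s_{k-1}<1-R^{-1}$, and that $\Sigma_{k-1}\le R^{-2}$. In Steps 2 and 3 we work on this event. Then all $s_l<1$, and all $y_l$ and $w_l$ are $O(1)$.

Unprimed symbols refer to time $k-1$ and primed symbols to time $k$. Let $i,j$ be the active agents, with $a_i\ge a_j$, and put
$$A=a_i,\quad U=|u_i-u_j|,\quad \sigma=\frac{s_i+s_j}2,\quad \bar w=\frac{w_i+w_j}2,\quad \tilde w=\frac{w_i-w_j}2,\quad \bar b=\frac{b_i+b_j}2 .$$

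By (7), negative increments have size $2^r$ with $r\equiv0,1\pmod4$, and positive ones have size $2^r$ with $r\equiv2,3\pmod 4$. Increments of opposite signs thus differ in size by a factor of at least 2. Consequently,
$$A/4\le|\bar b|\le8A.\tag{11}$$

By (10), up to errors $O(R^{-1})$,
$$w_i'=\bar w+\bar b+\tfrac12\sigma(u_j-u_i),\qquad w_j'=\bar w+\bar b-\tfrac12\sigma(u_j-u_i).$$
So $Q=\frac12\sum_lw_l^2$ satisfies
$$Q'-Q\le2\bar w\bar b+\bar b^2-\tilde w^2+\tfrac14U^2+O(R^{-1}).\tag{12}$$

We bound $2\bar w\bar b+\bar b^2$ in two ways. If $w_i,w_j$ are both nonnegative or both negative, then $\bar w\bar b\le0$ by (7). Otherwise $|\bar w|\le|\tilde w|$. In either case,
$$2\bar w\bar b+\bar b^2\le2|\tilde w||\bar b|+\bar b^2\le\tfrac12\tilde w^2+3\bar b^2\le\tfrac12\tilde w^2+192A^2.\tag{13}$$

If $e_i'=0$, then $|w_i'|\le A/32\le|\bar b|/8$ by (11). Hence $|\bar w+\bar b|\le|\bar b|/8+U/2+O(R^{-1})$. Up to errors $O(R^{-1})$, it follows that
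$$2\bar w\bar b+\bar b^2=2(\bar w+\bar b)\bar b-\bar b^2\le-\tfrac34\bar b^2+U|\bar b|\le-\tfrac12\bar b^2+U^2\le-\frac{A^2}{32}+U^2.\tag{14}$$

Let $\Lambda=2^{13}$. If $e_i'>0$, then $\Lambda e_i'\ge256A^2$, and we use (13) in (12). If $e_i'=0$, we use (14). In both cases,
$$\Lambda(e_i'+e_j')\ge Q'-Q+\frac{A^2}{32}+\frac{\tilde w^2}2-\frac54U^2-O(R^{-1}).\tag{15}$$

*Step 3: the cost of the slopes $u_i$.* For $T=\sum_lu_ly_l$, we have
$$T'-T=u_ib_i'+u_jb_j'-\tfrac12(u_i-u_j)(y_i-y_j).$$
By (7) and (10), $|y_i-y_j|\le2|\tilde w|+10A+U+O(R^{-1})$. Therefore
$$-u_ib_i'-u_jb_j'\ge-(T'-T)-U|\tilde w|-5AU-\tfrac12U^2-O(R^{-1}).$$
Add (15) divided by $\Lambda$, and use
$$U|\tilde w|\le\frac{\tilde w^2}{2\Lambda}+\frac\Lambda2U^2,\qquad 5AU\le\frac{A^2}{64\Lambda}+400\Lambda U^2 .$$
With $\Psi=Q/\Lambda-T$, this gives
$$e_i'+e_j'-u_ib_i'-u_jb_j'\ge\Psi'-\Psi+\frac{A^2}{64\Lambda}-401\Lambda U^2-O(R^{-1}).$$

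Let $p_k$ be the sum of the values (8) of the two active agents. Since $A^2\ge2^{-17}(\alpha_i^2+\alpha_j^2)$ and $\sigma<1$, we obtain
$$p_k\ge\Psi_k-\Psi_{k-1}+\xi_k-O(R^{-1})\qquad\text{on }\mathscr A_k,\tag{16}$$
where
$$\xi_k=2^{-36}(\alpha_i^2+\alpha_j^2)-2^{22}(u_i-u_j)^2+\alpha_{i_1}\theta_1\chi_{\{i_1\text{ active}\}}-\alpha_{i_0}\theta_0\chi_{\{i_0\text{ active}\}} .$$
The variable $\xi_k$ depends only on the active pair. It is independent of $\mathcal F_{k-1}$ and has mean $\xi$.

*Step 4: the slow coordinate.* We treat $\Psi$ as a correction term, as in the perturbed Lyapunov function method [12]. Let $g_k=(1-\bar s_k)_+$, so that $|g_k-g_{k-1}|=O(R^{-2})$.

Suppose that $g_{k-1}>0$ or $g_k>0$. Since the $s_l$ are nonnegative, they are all at most $m+O(R^{-2})$ at both times. Then $\Psi_{k-1}$ and $\Psi_k$ are $O(1)$, and no clipping occurs at $s=M$. Clipping at $s=0$ only increases $s$, so $\bar s_k\ge\bar s_{k-1}+p_k/(mR^2)$. Thus, in all cases,
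$$g_k^2\le g_{k-1}^2-\frac{2g_{k-1}p_k}{mR^2}+O(R^{-4}),$$
$$g_{k-1}(\Psi_k-\Psi_{k-1})=g_k\Psi_k-g_{k-1}\Psi_{k-1}+O(R^{-2}).$$
Averaging over time gives
$$\langle g_{k-1}p_k\rangle\le O(R^{-2}),\qquad \langle g_{k-1}(\Psi_k-\Psi_{k-1})\rangle=O(R^{-2}).$$

Outside $\mathscr A_k$, either $g_{k-1}\le R^{-1}$, or $\Sigma_{k-1}>R^{-2}$, or some agent has not yet been active. The second event has probability $O(R^{-2})$ by (9), and the probability of the third tends to zero. Hence $\langle g_{k-1}\chi_{\mathscr A_k^c}\rangle=O(R^{-1})$.

All terms of (16) are $O(1)$ when $g_{k-1}>0$. Multiplying (16) by $g_{k-1}$ and averaging therefore gives $\xi\langle g\rangle\le O(R^{-1})$. The result follows from (9) and $(1-s_{i,k})_+\le g_k+\sqrt{\Sigma_k}$. $\square$

## 4 Error Bounds

We begin with the upper bound, which holds in every dimension and at every noise level.

**Proposition 1.** *Let Assumptions 1–4 hold. Then $\mathrm{Err}\le176\,\Phi(G)$, where $G^2=C^2+\nu^2$ and $\Phi$ is given by (3).*

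*Proof.* Take $G=1$ and $B=S+\bar\omega\Delta$. The function $F=(f-f^*)/m$ is convex, nonnegative and 1-Lipschitz on $X$. Let $h_i=\langle F(x_i)\rangle$, with the subsequence of times chosen so that $\mathrm{Err}=m\max_ih_i$.

When $\{i,j\}$ is active, the conditional expectation of $F(x_{i,k})$ is at most
$$F(v_k)+\alpha_i\le\tfrac12\big(F(x_{i,k-1})+F(x_{j,k-1})\big)+\alpha_i .$$
Averaging over the pair and over time gives $Lh\le2\omega$. Jensen's inequality and Lemma 2 give $h^TLh\le D\le12B$. Lemma 1, applied to $h/4$, now yields
$$\max_ih_i\le\operatorname{med}h+4K(B)\le\frac2m\sum_ih_i+4K(B).$$
By the Lipschitz property and Lemma 2,
$$\sum_ih_i\le\langle f(\bar x)\rangle-f^*+m\delta\le\sum_i\langle f_i(x_i)\rangle-f^*+2m\delta\le86\,\Phi(1).$$
Hence $\mathrm{Err}\le172\,\Phi(1)+4mK(B)\le176\,\Phi(1)$. $\square$

Proposition 1 implies (2) up to an absolute constant. Indeed, an admissible $z$ vanishes on at least half of the agents, so
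$$\tfrac\mu2\|z\|^2\le z^TLz\le z^T\omega\le\bar\omega\sqrt m\,\|z\| .$$
Thus $K(B)\le2\bar\omega\sqrt m/\mu$. Also $S/\underline\omega\le m\rho\bar\alpha$, and one may take $\Delta=mC\operatorname{diam}X$.

The next result shows that all three terms of (3) are necessary.

**Proposition 2.** *Let Assumption 1 hold, and fix any stepsizes, any $C>0$ and any $\Delta\ge0$. There are a rectangle $X\subset\mathbb R^2$ and piecewise linear functions satisfying Assumptions 2 and 4 such that method (1), started at the origin with a suitable selection of exact subgradients, has*
$$\mathrm{Err}\ge2^{-49}\,\Phi(C).$$
*If $\Delta=0$, the same problem has $\mathrm{Err}\ge2^{-49}\,t\,\Phi(C)$ with the stepsizes $t\alpha_i$, for every $t\in(0,1]$.*

*Proof.* Take $C=1$, $B=S+\bar\omega\Delta$ and $K=K(B)$. We use two problems of the form (6), with $R$ large.

*First problem.* Let
$$u=0,\qquad\theta_1=\Delta,\qquad\theta_0=\rho\Delta+3\cdot2^{-38}S/\underline\omega .$$
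Then $\xi=2^{-38}S>0$. Since $f\ge\theta_0s$ and $f^*\le\Delta$, Lemma 3 gives
$$\mathrm{Err}\ge\theta_0\big(1-O(R^{-1})\big)-\Delta\ge(\rho-1)\Delta+2^{-37}S/\underline\omega.\tag{17}$$

*Second problem.* Let $z$ be $B$-admissible with largest entry $K$, and set
$$u_i=2^{-35}\min\{z_i,K/2\},\qquad\theta_0=0,\qquad\theta_1=2^{-48}\min\{\Delta,mK\}.$$
Then $H=2^{-36}K$. Besides $z^TLz\le B$, we have $z^TLz\le z^T\omega\le\bar\omega mK$. Therefore
$$2^{22}u^TLu\le2^{-48}z^TLz\le2^{-48}S+\bar\omega\theta_1 .$$
So $\xi>0$, and Lemma 3 applies.

Let $\zeta_l=\langle y_l\rangle$ and $Y=\max_l\langle|y_l|\rangle$. We claim that $Y>H/4$. Suppose not, and consider an agent $i$ with $z_i>K/2$, so that $u_i=H$. By (7), its increment at an averaged point with coordinates $(s,y)$ satisfies
$$b\ge4a_i-6a_i\chi_{\{y\ge Hs\}}\ge4a_i-6a_i\Big(\frac{|y|}H+(1-s)_+\Big).$$
The expression in parentheses is convex, and the active pair is independent of the past. Also, $y_i$ is never clipped and its increments have time average zero. Hence
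$$\tfrac12(L\zeta)_i=\langle b\,\chi_{\{i\text{ active}\}}\rangle\ge\gamma_ia_i\Big(4-\frac{6Y}H-O(R^{-1})\Big)\ge2\gamma_ia_i .$$
It follows that $(L\zeta)_i>\omega_i/64\ge(Lz)_i/64$.

At a largest entry of any vector, its Laplacian is nonnegative. So the largest entry of $z/64-\zeta$ belongs to an agent $j$ with $z_j\le K/2$. This gives
$$K/64-Y\le K/128+Y .$$
Thus $Y\ge K/256>H/4$, a contradiction that proves the claim.

At least $m/2$ agents have $u_i=0$, and each of them has $f_i\ge|y|/256$. Hence $f\ge2^{-9}m|y|$ on $X$, and
$$\mathrm{Err}\ge2^{-9}mY-\theta_1\ge2^{-47}mK-2^{-48}mK=2^{-48}mK.\tag{18}$$
The larger of the bounds (17) and (18) is at least $2^{-49}\Phi(1)$.

If $\Delta=0$, then $\theta_1=0$ and the functions (6) are positively homogeneous. The iterates with stepsizes $t\alpha_i$ on $X$ are then $t$ times the iterates with stepsizes $\alpha_i$ on $X/t$. Passing to $X/t$ replaces $M$ by $M/t$. Our choice of $R$ did not depend on $M$, so the last assertion follows. $\square$

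For $\nu\le C$ we have $\Phi(G)\le2\Phi(C)$. In this range, the supremum of $\mathrm{Err}$ under Assumptions 2–4 therefore has order $\Phi(C)$ in every dimension $n\ge2$. When $\Delta=0$, homogeneity also lets us give $X$ any prescribed diameter, provided $t$ is small enough.

Running averages of the iterates remove little of this error. The proof used the linear minorant $\theta_0s$ of $f$, and it can use $2^{-9}my$ as well, since $\zeta_l\ge\langle|y_l|\rangle-2\bar\alpha$. The limiting expected error of some agent's running average is thus at least $2^{-49}\Phi(C)-mC^2\bar\alpha$.

Two dimensions are needed in Proposition 2.

**Proposition 3.** *Let Assumptions 1–4 hold with $n=1$, $\nu=0$ and $\Delta=0$. Then $\mathrm{Err}\le mC^2\bar\alpha$.*

*Proof.* Let $[c_-,c_+]$ be the set of common minimizers, and let $\varphi(x)=(x-c_+-C\bar\alpha)_+$. We show that $\langle\varphi(x_l)\rangle=0$ for all $l$. We may assume that $\varphi$ is not identically zero on $X$.

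To the right of $c_+$, all subgradients are nonnegative. Some agent $j$ has $c_+$ as its largest minimizer, so its subgradients are at least some $\beta>0$ wherever $\varphi>0$. Since steps have length at most $C\bar\alpha$, both active agents satisfy
$$\varphi(x_{i,k})\le\varphi(v_k)\le\tfrac12\big(\varphi(x_{I_k,k-1})+\varphi(x_{J_k,k-1})\big).$$
Thus $\sum_l\varphi(x_l)^2$ decreases by at least $\frac12(\varphi(x_{I_k,k-1})-\varphi(x_{J_k,k-1}))^2$. By connectivity, $\langle|\varphi(x_l)-\varphi(x_{l'})|\rangle=0$ for all $l,l'$.

The sum $\sum_l\varphi(x_l)$ never increases. Whenever $j$ is active, it decreases by at least $\min\{\alpha_j\beta,\ \min_l\varphi(x_{l,k-1})\}$. Hence $\langle\min_l\varphi(x_l)\rangle=0$, and so $\langle\varphi(x_l)\rangle=0$ for all $l$.

The same argument applies to the left of $c_-$. The time-averaged distance of each agent from $[c_-,c_+]$ is therefore at most $C\bar\alpha$. Since $f$ is $mC$-Lipschitz, the result follows. $\square$

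Finally, we evaluate the network term for a common minimizer and a common stepsize.

**Proposition 4.** *Let Assumption 1 hold and let $\alpha_i=\alpha$ for all $i$. Then $K(S)$ is at least $\alpha/2$ times the diameter of the graph. On the torus $\mathbb Z_N^d$, with $m=N^d$ and $P_{ij}=1/(2d)$ for neighbors, we have as $N\to\infty$*
$$K(S)\asymp\begin{cases}\alpha m,&d=1,\\ \alpha\sqrt{m\log m},&d=2,\\ \alpha m^{2/(d+2)},&d\ge3,\end{cases}$$
*with constants that depend only on $d$.*

*Proof.* Here $S=2\alpha^2$. Let $h_i$ be $\alpha$ times the graph distance from $i$ to an endpoint of a diameter. Then $|Lh|\le\omega$ and $h^TLh\le\alpha^2$, so Lemma 1 gives the first claim.

On the torus, $\gamma_i=2/m$ and $L=\frac2m(I-P)$. By scaling, take $\alpha=1$. The last two conditions for admissibility become
$$(I-P)z\le\mathbf 1,\qquad z^T(I-P)z\le m .$$
Index the agents and the Fourier modes by the integer points of $(-N/2,N/2]^d$.

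For the upper bound, let $z$ be admissible with mean $\bar z$. The eigenvalues of $I-P$ satisfy $\lambda_\kappa\asymp\|\kappa\|^2/N^2$, and the orthonormal Fourier vectors have entries of modulus $m^{-1/2}$. Since $z$ vanishes on at least half of the agents,
$$\tfrac m2\bar z^2\le\|z-\bar z\mathbf 1\|^2=O(mN^2),$$
so $\bar z=O(N)$. The matrices $e^{-\tau(I-P)}$ are stochastic, and hence
$$z-e^{-t(I-P)}z=\int_0^te^{-\tau(I-P)}(I-P)z\,d\tau\le t\mathbf 1 .$$
Expanding $e^{-t(I-P)}z$ in the Fourier basis and using the Cauchy–Schwarz inequality, we get
$$\max_iz_i\le t+O(N)+\Big(\sum_{\kappa\ne0}\frac{e^{-2t\lambda_\kappa}}{\lambda_\kappa}\Big)^{1/2}.$$
At $t=0$, the sum is $O(N^2)$ for $d=1$ and $O(N^2\log N)$ for $d=2$. For $d\ge3$ and $0<t\le N^2$, grouping the modes into shells bounds it, for some $c>0$, by
$$O\Big(N^2\sum_{r\ge1}r^{d-3}e^{-ctr^2/N^2}\Big)=O(mt^{1-d/2}).$$
The choice $t=m^{2/(d+2)}\in[N,N^2]$ gives the stated upper bound.

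For the lower bound, the case $d=1$ follows from the first claim. In the other cases we use vectors supported in $\|i\|\le N/8$. As in Lemma 1, taking the positive part preserves the upper bound on $(I-P)z$.

For $d\ge3$, let $z_i=(r^2-\|i\|^2)_+$. Then $(I-P)z\le\mathbf 1$ and $z^T(I-P)z=O(r^{d+2})$. So $z$ is admissible when $r$ is a small multiple of $m^{1/(d+2)}$, and $z_0=r^2$.

For $d=2$, let
$$z_i=a\Big(\log\frac{N^2/64}{N+\|i\|^2}\Big)_+ .$$
The function $\log(N+\|x\|^2)$ has Hessian $O(1/N)$ and gradient $O((N+\|x\|^2)^{-1/2})$. Thus $(I-P)z\le O(a/N)\mathbf 1$ and $z^T(I-P)z=O(a^2\log N)$. So $z$ is admissible when $a$ is a small multiple of $N/\sqrt{\log N}$, and then $z_0\asymp N\sqrt{\log N}$. $\square$

On the torus $S/\underline\omega=m\alpha$, so the network term dominates (3). For $\Delta=0$, $n\ge2$ and $\nu\le C$, the orders of $\mathrm{Err}/(m\alpha C^2)$ compare as follows.

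| Torus | Bound (2) | Inverse spectral gap of $P$ | Worst case |
|---|---|---|---|
| $d=1$ | $m^{7/2}$ | $m^2$ | $m$ |
| $d=2$ | $m^{5/2}$ | $m$ | $\sqrt{m\log m}$ |
| $d\ge3$ | $m^{3/2+2/d}$ | $m^{2/d}$ | $m^{2/(d+2)}$ |

## 5 Discussion

The following consequences concern a common minimizer, $n\ge2$ and $\nu\le C$.

The mismatch term of (2) can be dropped, but the stepsizes still need some coordination. On a fixed network, (3) has order $C^2\bar\alpha^2/\min_i\alpha_i$. The worst-case error therefore tends to zero exactly when the square of the largest stepsize is negligible compared with the smallest.

The scaling $m^{3/2}$ reported in [1] treats the spectral gap as a constant. However, $\mu\le2/(m-1)$ on every network, because $L$ has trace 2. On a ring with a common stepsize, the worst-case value of $\mathrm{Err}$ has order $\alpha C^2m^2$, even though the agents agree on a solution. On any family of graphs of bounded degree, the diameter bound in Proposition 4 shows that the worst-case value of $\mathrm{Err}/m$ is at least of order $\alpha C^2\log m$.

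We have not tried to optimize the absolute constants, and the one in Proposition 2 is very small. Our bounds need not match when $\nu$ is much larger than $C$, or when the diameter of $X$ is restricted relative to the stepsizes and $\Delta$. The exact order in those regimes is not settled here.
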